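# A Short Proof of Global Pose Synchronization on SE(3) over Trees by Hybrid Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the two stability theorems of Lin, Wang, Su, Zeng and Tayebi (2026b). The theorems concern fully actuated heterogeneous rigid bodies interacting over an undirected tree. With the design parameters prescribed in that work, two distributed hybrid controllers, one with and one without velocity measurements, make the synchronized rest state globally asymptotically stable, and every solution jumps finitely often. Our proof shows that, until the energy is small, each unit of time removes a fixed amount of it. It needs neither the hybrid basic conditions nor an invariance principle. The required properties of the potential function are derived from one change of variables and one trace identity.

## 1. Introduction

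Pose synchronization asks a network of rigid bodies to agree on an attitude and a position using local information. The topology of the rotation group rules out global asymptotic stability (GAS) under continuous time-invariant feedback (Bhat and Bernstein, 2000). The schemes on SE(3) of Hatanaka et al. (2012) and Thunberg et al. (2016), for example, restrict the initial conditions.

Hybrid feedback removes this obstruction. Mayhew and Teel (2013) switch within a family of potential functions on SO(3), and Berkane and Tayebi (2017) optimize the rotation axis that generates such a family. Wang and Tayebi (2022) use a single potential with a scalar variable that both flows and jumps. Boughellaba et al. (2025) place one such variable on each edge of a tree to synchronize attitudes. Lin et al. (2026a,b) extend the design to SE(3), with a weighting matrix that need not be block diagonal. The second of these papers proves GAS both with and without velocity measurements.

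That proof has several layers. It verifies the hybrid basic conditions, checks a viability condition through tangent cones, and applies the stability theorem, the existence theorem and the invariance principle for hybrid systems. The general theorem of Wang and Tayebi (2024) follows a similar route. The proof also computes the rank of a pose-dependent incidence matrix by multiplying adjoint matrices along paths. Finally, it imports the critical points and gradients of the potential from Wang and Tayebi (2019, 2022), and the key gap estimate from Berkane and Tayebi (2017).

*Contributions:* We prove both theorems of Lin et al. (2026b), under their hypotheses, using only linear algebra, compactness and the basic theory of ordinary differential equations. There are three simplifications.

1. One elementary lemma replaces the hybrid stability theory. It assumes no regularity of the jump map, and it directly gives convergence that is uniform over compact sets of initial states.
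2. One change of variables splits the potential into three independent terms. A single trace identity then yields its positivity, its critical points and its gap. No gradient formula or imported estimate is needed.
3. The rank computation is replaced by the fact that a forest with an edge has a leaf.

The controllers, the energy functions, the count of jumps and the order of deductions at zero dissipation are those of Lin et al. (2026b). Measuring the decrease of a Lyapunov function over a time window is a classical device (Aeyels and Peuteman, 1998; Khalil, 2002, Chapter 8). The leaf argument is the textbook proof that the incidence matrix of a forest has independent columns. What this paper adds is the shorter route to the theorems.

Section 2 fixes notation and states the stability lemma. Section 3 describes the network, and Section 4 treats the potential. Sections 5 and 6 state the two theorems. All proofs are in the Appendix.

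## 2. Preliminaries

### 2.1 Notations

We write $\mathbb S^2$ for the unit sphere of $\mathbb R^3$, and $v^\times$ for the matrix of $w\mapsto v\times w$. Every rotation has the form
$$\mathcal R(\varphi,v):=\exp(\varphi v^\times)=I_3+\sin\varphi\,v^\times+(1-\cos\varphi)(vv^\top-I_3)$$
with $\varphi\in[0,\pi]$ and $v\in\mathbb S^2$. A symmetric matrix $S$ satisfies $\operatorname{tr}(Sv^\times)=0$. Hence, for every real $\varphi$,
$$\operatorname{tr}\big(S(I_3-\mathcal R(\varphi,v))\big)=(1-\cos\varphi)(\operatorname{tr}S-v^\top Sv).\tag{1}$$

### 2.2 Special Euclidean Group SE(3)

For $R\in\mathrm{SO}(3)$, $p\in\mathbb R^3$ and $\xi=(\omega,\nu)\in\mathbb R^6$, set
$$X=\begin{bmatrix}R&p\\0&1\end{bmatrix},\quad \xi^\wedge=\begin{bmatrix}\omega^\times&\nu\\0&0\end{bmatrix},\quad \mathrm{Ad}_X=\begin{bmatrix}R&0\\p^\times R&R\end{bmatrix},\quad \mathrm{ad}_\xi=\begin{bmatrix}\omega^\times&0\\\nu^\times&\omega^\times\end{bmatrix}.$$
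The matrices $X$ form the group SE(3). We will use that $\mathrm{Ad}_X$ is invertible and that $\mathrm{ad}_\xi\,\xi=0$.

### 2.3 Graph Theory

The undirected graph $\mathcal G$ has vertices $i\in\{1,\dots,N\}$ and edges $k\in\{1,\dots,M\}$. The neighbors of $i$ form the set $\mathcal N_i$. One end of each edge is declared positive and the other negative.

### 2.4 Hybrid Systems Framework

Let $Z$ be a smooth manifold without boundary, embedded as a closed subset of a Euclidean space. Consider on $Z$ the system
$$\dot z=F(z)\quad(z\in C),\qquad\qquad z^+\in G(z)\quad(z\in D).\tag{2}$$
As in Goebel et al. (2012), a solution $z(t,j)$ follows $F$ within $C$ and jumps by $G$ from $D$. Here $t$ is the elapsed time and $j$ counts the jumps. A solution is *maximal* if it has no proper extension.

We call a point $z^*$ *uniformly GAS* if it is Lyapunov stable, every maximal solution exists for all $t\ge0$, and these solutions converge to $z^*$ as $t\to\infty$, uniformly over compact sets of initial states. This implies GAS in the usual sense.

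**Lemma 1.** *Let $F$ be a smooth vector field on $Z$, let $C$ and $D$ be closed with $C\cup D=Z$, and let $\emptyset\ne G(z)\subseteq Z$ for $z\in D$. Let $E:Z\to[0,\infty)$ be smooth, have compact sublevel sets, and vanish exactly at $z^*$. Suppose that, for some $\kappa>0$:*

*(a) $\dot E\le0$ along $F$, everywhere on $Z$;*

*(b) $E(z^+)\le E(z)-\kappa$ for all $z\in D$ and $z^+\in G(z)$;*

*(c) every integral curve $[0,1]\to C$ of $F$ on which $E$ is constant is identically $z^*$.*

*Then $z^*$ is uniformly GAS for (2), and a solution starting at $z_0$ jumps at most $E(z_0)/\kappa$ times.*

**Proof.** See Appendix A.

Condition (c) is the classical Barbashin–Krasovskii condition (Khalil, 2002, Section 4.2), imposed on the flow set over one unit of time.

## 3. Problem statement

Body $i$ has pose $X_i\in\mathrm{SE}(3)$, body velocity $\xi_i\in\mathbb R^6$, a symmetric positive definite mass-inertia matrix $\mathbb I_i$, and input $u_i\in\mathbb R^6$. Its kinematics are $\dot X_i=X_i\xi_i^\wedge$. For an edge $k$ with positive end $i$ and negative end $j$, define
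$$\bar X_k=X_j^{-1}X_i,\qquad \bar B_{ik}=I_6,\qquad \bar B_{jk}=-\mathrm{Ad}_{\bar X_k}^{-\top},$$
and put $\bar B_{lk}=0$ for every other vertex $l$. The relative poses and the velocities obey
$$\dot{\bar X}_k=\bar X_k\Big(\sum_i\bar B_{ik}^\top\xi_i\Big)^{\wedge},\qquad \mathbb I_i\dot\xi_i=\mathrm{ad}_{\xi_i}^\top\mathbb I_i\xi_i+u_i.\tag{3}$$

**Assumption 1.** $\mathcal G$ is a tree.

The goal is to stabilize the state in which every $\bar X_k$ equals $I_4$ and every $\xi_i$ is zero.

## 4. Potential function on SE(3) × ℝ

We recall the design of Lin et al. (2026b). Take a symmetric matrix
$$\mathbb A=\begin{bmatrix}A&b\\b^\top&d\end{bmatrix}\in\mathbb R^{4\times4},\qquad d>0,$$
such that $W:=A-bb^\top/d$ has eigenvalues $0<\lambda_1\le\lambda_2<\lambda_3$. Let $v_1,v_2,v_3$ be corresponding orthonormal eigenvectors. Put
$$c_\lambda=\frac{\lambda_1\lambda_3}{\lambda_3-\lambda_1},\qquad s_\lambda=2(\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3).$$
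A unit vector $a=\sum_i\alpha_iv_i$ and a number $\Delta^*>0$ are chosen by the following rule, which goes back to Berkane and Tayebi (2017).

1. If $\lambda_1=\lambda_2$, then $\alpha_1^2=\alpha_2^2=\lambda_1/(2\lambda_3)$, $\alpha_3^2=1-\lambda_1/\lambda_3$ and $\Delta^*=\lambda_1(1-\lambda_1/\lambda_3)$.
2. If $\lambda_2\ge c_\lambda$, then $\alpha_1=0$, $\alpha_i^2=\lambda_i/(\lambda_2+\lambda_3)$ for $i=2,3$, and $\Delta^*=\lambda_1$.
3. If $\lambda_1<\lambda_2<c_\lambda$, then $\alpha_i^2=1-4\prod_{j\ne i}\lambda_j/s_\lambda$ and $\Delta^*=4\lambda_1\lambda_2\lambda_3/s_\lambda$.

Let $\Theta\subset[-\pi,\pi]\setminus\{0\}$ be finite and nonempty, and let $\theta_{\max}=\max_{\theta\in\Theta}|\theta|$. Choose
$$u_c=(a,\,-a^\times b/d),\qquad 0<\gamma<\frac{4\Delta^*}{\pi^2},\qquad 0<\delta<\Big(\frac{4\Delta^*}{\pi^2}-\gamma\Big)\frac{\theta_{\max}^2}{2}.\tag{4}$$
With $\Gamma=X\exp(\theta u_c^\wedge)$, the potential and its gap function are
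$$U(X,\theta)=\tfrac12\operatorname{tr}\big((I_4-\Gamma)\mathbb A(I_4-\Gamma)^\top\big)+\tfrac\gamma2\theta^2,\qquad \mu(X,\theta)=U(X,\theta)-\min_{\theta'\in\Theta}U(X,\theta').$$
The function $U$ is smooth and $\mu$ is continuous.

Define smooth maps $\psi(X,\theta)\in\mathbb R^6$ and $\sigma(X,\theta)\in\mathbb R$ by requiring that
$$\dot U=2\zeta^\top\psi+\sigma\dot\theta\quad\text{along every curve with }\dot X=X\zeta^\wedge.\tag{5}$$
These are the maps denoted $\bar\psi_\nabla$ and $\nabla_\theta U$ by Lin et al. (2026b). Their explicit form will not be needed.

**Lemma 2.** *With the parameters above:*

*(i) $U$ is nonnegative, has compact sublevel sets, and vanishes exactly at $(I_4,0)$;*

*(ii) if $\psi=0$, $\sigma=0$ and $\mu\le\delta$ at $(X,\theta)$, then $(X,\theta)=(I_4,0)$.*

**Proof.** See Appendix B.

## 5. Hybrid pose synchronization with group velocity measurements

Each edge carries a switching variable $\theta_k\in\mathbb R$. Write $\psi_k,\sigma_k,\mu_k$ for the values of $\psi,\sigma,\mu$ at $(\bar X_k,\theta_k)$. During flows, the first controller is
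$$u_i=-k_X\Phi_i-K_\xi\xi_i-K_e\sum_{j\in\mathcal N_i}(\xi_i-\xi_j),\qquad \Phi_i:=\sum_k\bar B_{ik}\psi_k,\qquad \dot\theta_k=-k_\theta\sigma_k.\tag{6}$$

The state space is $Z=(\mathrm{SE}(3)\times\mathbb R)^M\times\mathbb R^{6N}$. The flow and jump sets are
$$C=\{\mu_k\le\delta\text{ for all }k\},\qquad D=\{\mu_k\ge\delta\text{ for some }k\}.$$
A jump performs the resets
$$\theta_k^+\in\arg\min_{\theta'\in\Theta}U(\bar X_k,\theta')\quad\text{for every }k\text{ with }\mu_k\ge\delta,\tag{7}$$
and leaves all other variables unchanged. The energy is
$$E=k_X\sum_kU(\bar X_k,\theta_k)+\sum_i\xi_i^\top\mathbb I_i\xi_i.$$

**Theorem 1** (Lin et al., 2026b, Section 5). *Let Assumption 1 hold and choose the parameters as in Section 4. Let $k_X,k_\theta>0$, and let $K_\xi,K_e\in\mathbb R^{6\times6}$ be positive definite. Then the point at which all $(\bar X_k,\theta_k)=(I_4,0)$ and all $\xi_i=0$ is uniformly GAS for (3), (6), (7). A solution starting at $z_0$ jumps at most $E(z_0)/(k_X\delta)$ times.*

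**Proof.** See Appendix C.

**Remark 1.** For $M\ge2$, the map (7), read literally, is not outer semicontinuous. To see this, keep $\mu_1>\delta$ and let the second edge approach a boundary point of $\{\mu<\delta\}$ from inside that set. A jump then preserves $\theta_2$ along the sequence but must change it at the limit.

The route through the hybrid basic conditions therefore has to allow both outcomes when $\mu_k=\delta$, as Boughellaba et al. (2025) do. After this harmless change, uniformity also follows from the general theory (Goebel et al., 2012, Chapter 7). Lemma 1 needs no such change. The proofs below apply verbatim to any rule that resets a nonempty subset of the variables with $\mu\ge\delta$.

## 6. Hybrid pose synchronization without group velocity measurements

In the second scheme, body $i$ also maintains an auxiliary pose $\hat X_i$ and a switching variable $\tilde\theta_i$. Put $\tilde X_i=\hat X_i^{-1}X_i$, and write $\tilde\psi_i,\tilde\sigma_i$ for the values of $\psi,\sigma$ at $(\tilde X_i,\tilde\theta_i)$. The auxiliary pose follows $\dot{\hat X}_i=\hat X_i(\mathrm{Ad}_{\tilde X_i}K_{\hat X}\tilde\psi_i)^\wedge$. The closed-loop flow consists of (3) and
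$$\begin{aligned}u_i&=-k_X\Phi_i-k_{\tilde X}\tilde\psi_i,&\qquad\dot\theta_k&=-k_\theta\sigma_k,\\ \dot{\tilde X}_i&=\tilde X_i(\xi_i-K_{\hat X}\tilde\psi_i)^\wedge,&\dot{\tilde\theta}_i&=-k_\theta\tilde\sigma_i.\end{aligned}\tag{8}$$

The state space is now $(\mathrm{SE}(3)\times\mathbb R)^{M+N}\times\mathbb R^{6N}$. The sets $C$ and $D$ and the resets are defined as in Section 5, using all $M+N$ pairs $(\bar X_k,\theta_k)$ and $(\tilde X_i,\tilde\theta_i)$. The energy is
$$\tilde E=E+k_{\tilde X}\sum_iU(\tilde X_i,\tilde\theta_i).$$

**Theorem 2** (Lin et al., 2026b, Section 6). *Let Assumption 1 hold and choose the parameters as in Section 4. Let $k_X,k_{\tilde X},k_\theta>0$, and let $K_{\hat X}\in\mathbb R^{6\times6}$ be positive definite. Then the point at which all $M+N$ pairs equal $(I_4,0)$ and all $\xi_i=0$ is uniformly GAS for (3), (8) with these resets. A solution starting at $z_0$ jumps at most $\tilde E(z_0)/(\delta\min\{k_X,k_{\tilde X}\})$ times.*

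**Proof.** See Appendix D.

## 7. Conclusion

Both synchronization theorems rest on the same mechanism. A flow that loses no energy has all bodies at rest. On a tree, rest forces every edge to a critical point of $U$, and the only critical point in the flow set is the desired one. Compactness turns this into a fixed loss of energy per unit time, which gives convergence. Acyclicity enters only through the existence of a leaf, so that is the one step of this proof that fails on graphs with cycles.

## Appendix

### A. Proof of Lemma 1

By (a) and the compactness of sublevel sets, $F$ has a continuous flow $\chi_t$ defined for all $t\ge0$. By (a) and (b), $E$ never increases along a solution of (2), and there are at most $E(z_0)/\kappa$ jumps. The compact neighborhoods $\{E\le\varepsilon\}$ of $z^*$ shrink to $\{z^*\}$ as $\varepsilon\downarrow0$, so $z^*$ is stable.

After its last jump, if any, a maximal solution follows $\chi$. If this final arc were bounded in time, it would include its endpoint, by maximality. From there the solution could jump, if the endpoint is in $D$, or flow further, if it is in the open set $Z\setminus D\subseteq C$. Hence maximal solutions exist for all $t\ge0$.

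Fix $0<\varepsilon<r$. The set
$$\Omega=\{z:\ \varepsilon\le E(z)\le r,\ \ \chi_s(z)\in C\text{ for all }s\in[0,1]\}$$
is compact. By (a) and (c), the continuous function $E-E\circ\chi_1$ is positive on $\Omega$. It is therefore bounded below there by some $\eta\in(0,\kappa]$.

Take a maximal solution with $E(z_0)\le r$, and let $z_n$ be its state on first reaching time $t=n$. Suppose $E(z_n)\ge\varepsilon$. Either a jump occurs at a time in $[n,n+1)$, or $z_n\in\Omega$ and $z_{n+1}=\chi_1(z_n)$. In both cases
$$E(z_{n+1})\le E(z_n)-\eta.$$
Since $E\ge0$, this cannot hold for all of $n=0,\dots,\lfloor r/\eta\rfloor$. Thus $E<\varepsilon$ whenever $t\ge r/\eta$, and $\eta$ does not depend on the solution. ∎

### B. Proof of Lemma 2

*Separation of variables.* Put $c=b/d$ and $\bar c=(c,1)\in\mathbb R^4$. Then
$$\mathbb A=\operatorname{blkdiag}(W,0)+d\,\bar c\,\bar c^\top,\qquad u_c^\wedge\bar c=0.$$
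So $\exp(\theta u_c^\wedge)$ fixes $\bar c$, and its rotation block is $\mathcal R(\theta,a)$. Define
$$Q=R\,\mathcal R(\theta,a),\qquad y=Rc+p-c.$$
Then $Q$ is the rotation block of $\Gamma$, and $(\Gamma-I_4)\bar c=(y,0)$. The map $(X,\theta)\mapsto(Q,y,\theta)$ is a diffeomorphism onto $\mathrm{SO}(3)\times\mathbb R^3\times\mathbb R$, and
$$U=h(Q)+\tfrac d2\|y\|^2+\tfrac\gamma2\theta^2,\qquad h(Q):=\operatorname{tr}\big(W(I_3-Q)\big).\tag{9}$$
(Lin et al. obtain this expression from the closed form of the exponential.) By (1),
$$h(\mathcal R(\varphi,v))=(1-\cos\varphi)(\operatorname{tr}W-v^\top Wv),\tag{10}$$
and the last factor is at least $\lambda_1+\lambda_2>0$. This proves (i).

*Critical points.* Suppose $\psi=0$ and $\sigma=0$, so that $(X,\theta)$ is a critical point of $U$. By (9), $y=0$, $\theta=0$, and $Q=R$ is a critical point of $h$. If $R=I_3$, then $(X,\theta)=(I_4,0)$. It remains to show that $R\ne I_3$ forces $\mu>\delta$.

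Write $R=\mathcal R(\varphi,v)$ with $\varphi\in(0,\pi]$. Varying $\varphi$ in (10) gives $\varphi=\pi$. Varying $v$ on $\mathbb S^2$ gives $Wv=\lambda v$ for some $\lambda$. Hence $R=2vv^\top-I_3$, and $WR=2\lambda vv^\top-W$ is symmetric.

*The gap.* Put $q_i=\lambda_i(1-\alpha_i^2)$, so that $\operatorname{tr}W-a^\top Wa=q_1+q_2+q_3$. Applying (1) with $S=WR$ in (9) gives
$$U(X,0)-U(X,\theta')=(1-\cos\theta')\Delta-\tfrac\gamma2\theta'^2,\qquad \Delta:=q_1+q_2+q_3-2\lambda\big(1-(a^\top v)^2\big).\tag{11}$$
The three design cases give the following values.

| Case | $q_1$ | $q_2$ | $q_3$ |
|---|---|---|---|
| 1 | $\lambda_1-\lambda_1^2/(2\lambda_3)$ | $\lambda_1-\lambda_1^2/(2\lambda_3)$ | $\lambda_1$ |
| 2 | $\lambda_1$ | $\lambda_2\lambda_3/(\lambda_2+\lambda_3)$ | $\lambda_2\lambda_3/(\lambda_2+\lambda_3)$ |
| 3 | $\Delta^*$ | $\Delta^*$ | $\Delta^*$ |

In every row, $q_1+q_2-q_3=\Delta^*$ and $q_1,q_2\le q_3$. In row 2, the inequality $q_1\le q_3$ is exactly the hypothesis $\lambda_2\ge c_\lambda$.

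If $\lambda=\lambda_i$ is a simple eigenvalue, then $v=\pm v_i$ and $\lambda(1-(a^\top v)^2)=q_i\le q_3$. Otherwise we are in case 1, and the same quantity is at most $\lambda=\lambda_1=q_3$. Either way, $\Delta\ge\Delta^*$.

We finish as in Lin et al. (2026b). Take $\theta'\in\Theta$ with $|\theta'|=\theta_{\max}\le\pi$. Since $1-\cos\theta'=2\sin^2(\theta'/2)\ge2\theta'^2/\pi^2$, (11) and (4) give
$$\mu(X,0)\ge\Big(\frac{4\Delta^*}{\pi^2}-\gamma\Big)\frac{\theta_{\max}^2}{2}>\delta.\qquad∎$$

### C. Proof of Theorem 1

We apply Lemma 1. The vector field is smooth, the sets $C$ and $D$ are closed and cover $Z$, and a jump is available at every point of $D$. By Lemma 2(i), $E$ is nonnegative, has compact sublevel sets and vanishes exactly at the target point. Resetting $\theta_k$ lowers $E$ by $k_X\mu_k\ge k_X\delta$, so (b) holds with $\kappa=k_X\delta$.

By (3), (5) and $\mathrm{ad}_{\xi_i}\xi_i=0$, for any inputs $u_i$,
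$$\dot E=-k_Xk_\theta\sum_k\sigma_k^2+2\sum_i\xi_i^\top(k_X\Phi_i+u_i).\tag{12}$$
Insert (6) and pair the two ends of each edge. This gives
$$\dot E=-k_Xk_\theta\sum_k\sigma_k^2-2\sum_i\xi_i^\top K_\xi\xi_i-2\sum_{\text{edges }\{i,j\}}(\xi_i-\xi_j)^\top K_e(\xi_i-\xi_j)\le0,$$
which is (a).

For (c), take an integral curve $[0,1]\to C$ on which $E$ is constant. All $\sigma_k$ and $\xi_i$ vanish along it. Then $u_i=0$ by (3), and so $\Phi_i=0$ by (6), for every $i$.

Suppose that some $\psi_k$ is nonzero at some instant. The edges with $\psi_k\ne0$ form a forest, so some vertex $i$ meets exactly one of them, say $k$. Since $\bar B_{ik}$ is invertible, $\Phi_i=\bar B_{ik}\psi_k\ne0$, a contradiction.

Thus $\psi_k=0$, $\sigma_k=0$ and $\mu_k\le\delta$ for every $k$. Lemma 2(ii) gives $(\bar X_k,\theta_k)=(I_4,0)$, which proves (c). ∎

### D. Proof of Theorem 2

We apply Lemma 1 to $\tilde E$. Its standing hypotheses and (b) hold as in Appendix C, now with $\kappa=\delta\min\{k_X,k_{\tilde X}\}$. By (5) and (8),
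$$\tfrac{d}{dt}U(\tilde X_i,\tilde\theta_i)=2\xi_i^\top\tilde\psi_i-2\tilde\psi_i^\top K_{\hat X}\tilde\psi_i-k_\theta\tilde\sigma_i^2.$$
In (12) we now have $k_X\Phi_i+u_i=-k_{\tilde X}\tilde\psi_i$. The terms $\xi_i^\top\tilde\psi_i$ therefore cancel, and
$$\dot{\tilde E}=-k_Xk_\theta\sum_k\sigma_k^2-k_{\tilde X}\sum_i\big(k_\theta\tilde\sigma_i^2+2\tilde\psi_i^\top K_{\hat X}\tilde\psi_i\big)\le0.$$
This is (a).

For (c), take an integral curve $[0,1]\to C$ on which $\tilde E$ is constant. All $\sigma_k$, $\tilde\sigma_i$ and $\tilde\psi_i$ vanish along it, so $(\tilde X_i,\tilde\theta_i)\equiv(I_4,0)$ by Lemma 2(ii). The equation for $\tilde X_i$ in (8) then gives $\xi_i\equiv0$. Hence $u_i=0$ by (3), and $\Phi_i=0$ by (8). The last two paragraphs of Appendix C now give $(\bar X_k,\theta_k)=(I_4,0)$ for all $k$. ∎
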